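# On the Body Order Needed to Identify an Atomic Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atom-centred descriptors of order $\nu$ record the shapes of all clusters formed by a central atom and $\nu$ neighbours. Distinct environments with equal descriptors are known for $\nu\le7$. We construct a pair with equal descriptors at $\nu=9$, that is, up to ten-body order, and show that for $\nu\le7$ arbitrarily many distinct environments can share a descriptor. Both orders are optimal among degeneracies produced by a point group. We also prove that order 11 identifies every environment that has a coordination shell of at most 51 atoms. Our pair belongs to this class, so the lowest complete order for the class is 10 or 11.

---

Many models of atomic-scale properties see the surroundings of an atom only through symmetrised correlations of the neighbour density [1–3]. An *environment* $\mathcal X$ is a finite, non-empty set of neighbour positions in $\mathbb R^3\setminus\{0\}$, possibly labelled by species. Two environments are *congruent* if an element of $O(3)$ maps one onto the other. A $\nu$-*cluster* is an ordered $\nu$-tuple of neighbours, with repetitions allowed. The $(\nu+1)$-body correlation $|\mathcal X^{(\nu)}\rangle$ is the histogram of $\nu$-clusters up to rotations and reflections. It is the power spectrum for $\nu=2$ and the bispectrum for $\nu=3$. We say that order $\nu$ *identifies* $\mathcal X$ if every environment with the same histogram is congruent to $\mathcal X$.

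Pozdnyakov *et al.* [4] showed that orders 2 and 3 fail to identify some environments, and found three environments with a common power spectrum. They asked how large such degenerate families can be, and whether some fixed order is complete. Domina and Ceriotti [5] recently reached $\nu=7$ with a planar pair of 9912 neighbours each, which is the highest order we know of. Here we raise the order to 9, make the families arbitrarily large, and show how little room is left for further improvement.

The construction uses five coaxial rings. Put $n=6\cdot5\cdot7\cdot11\cdot13\cdot17=510510$, and choose distinct radii $\rho_1,\dots,\rho_5>1$. Ring $i$ has sites
$$\big(\rho_i\cos(2\pi k/n),\ \rho_i\sin(2\pi k/n),\ z\big),\qquad k\in\mathbb Z_n .$$
Let $\epsilon(k)\in\{0,1,-1\}$ be the residue of $k$ modulo 3. A *state* $s=(s_1,\dots,s_5)$ consists of two distinct residues $s_1,s_2\in\mathbb Z_3$ and three signs $s_3,s_4,s_5$. The environment $\mathcal X_s$ contains two polar atoms $(0,0,\pm1)$ and the following ring atoms, all of one species.

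| Ring | Heights $z$ | Site $(k,z)$ is occupied when |
|---|---|---|
| 1 | $0$ | $k\equiv\epsilon(k-s_1)\pmod 5$ |
| 2 | $0$ | $k\equiv\epsilon(k-s_2)\pmod 7$ |
| 3 | $0$ | $k\equiv s_3(-1)^k\pmod{11}$ |
| 4 | $\pm1$ | $k\equiv s_4z\pmod{13}$ |
| 5 | $\pm1$ | $k\equiv s_5(-1)^kz\pmod{17}$ |

Our main result, proved in Sec. 2 of the supplementary material (SI), concerns $\mathcal X^\pm=\mathcal X_{(0,1,1,1,\pm1)}$.

> **(i)** The environments $\mathcal X^+$ and $\mathcal X^-$, of $360\,044$ neighbours each, are not congruent, but their correlations agree at every order $\nu\le9$.

The reason is that the 48 states fall into two congruence classes, distinguished by the sign $\epsilon(s_2-s_1)s_3s_4s_5$. Four entries of a state say nothing about this sign, so a cluster has to read all five. Each entry is in turn concealed by its own prime, in such a way that reading it takes two atoms of the corresponding ring. Ten neighbours are therefore needed. The degeneracy also extends to the two point clouds as a whole, so any many-body expansion truncated after nine-body terms gives them the same total energy.

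The same device produces large families. Let $M_\nu(N)$ be the largest number of pairwise non-congruent single-species environments, with at most $N$ neighbours, that share their order-$\nu$ correlation. In SI Sec. 3 we prove the following.

> **(ii)** As $N\to\infty$,
> $$M_7(N)\ge 2^{(1/3-o(1))\ln N/\ln\ln N},\qquad M_3(N)\ge\exp\!\big(2^{(1-o(1))\ln N/\ln\ln N}\big).$$

The multiplicity is thus unbounded up to eight-body order. For the power spectrum and the bispectrum it grows faster than any power of $N$. These families remain degenerate when chirality-sensitive features are included.

To see in what sense the orders 9 and 7 are sharp, call a closed subgroup of $O(3)$ other than $SO(3)$ and $O(3)$ a *point group*. Two environments are $H$-*degenerate* at order $\nu$ if their $\nu$-clusters can be matched one to one using only elements of $H$. The environments themselves need not have any symmetry. The examples in (i) and (ii) are $H$-degenerate for finite point groups $H$, and SI Secs. 4 and 5 show that no point group does better.

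> **(iii)** Let $H$ be a point group. Environments that are $H$-degenerate at order 10 are congruent. A family that is $H$-degenerate at order 8 contains at most two congruence classes, and only one if $H$ consists of proper rotations.

The largest multiplicity that point groups can produce is therefore known at every order: it is unbounded for $\nu\le7$, two for $\nu=8,9$, and one for $\nu\ge10$. The proof also shows that order 8 identifies every environment lying in a plane through the centre. To go beyond the example of Ref. [5], it was necessary to leave the plane.

A mild geometric condition lets us drop all assumptions about how clusters are matched (SI Sec. 6). A *shell* is a non-empty set consisting of all neighbours of one species at one distance from the centre.

> **(iv)** Order 11 identifies $\mathcal X$ whenever some shell of $\mathcal X$ has at most 51 atoms, or lies strictly on one side of a plane through the centre. If some shell has at most 12 atoms, then at most two congruence classes share the order-9 correlation of $\mathcal X$.

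The other shells, the total number of neighbours and the competing environment are unrestricted. A shell of radius $r$ has at most 51 atoms as soon as its atoms are at least $0.55\,r$ apart, so (iv) covers any environment with a physically reasonable first shell. The polar atoms of $\mathcal X^\pm$ form a shell of two. Hence the lowest order that identifies all environments in this class is 10 or 11, and the bound of two classes at order 9 is attained.

Our arguments draw on two bodies of earlier work. The first concerns higher autocorrelations of periodic signals. Grünbaum and Moore [6] used the Galois symmetry of Fourier coefficients to show that order six determines a rational cyclic sequence up to translation, with four sufficient for odd periods. Pebody [7] treated multisets in all finite abelian groups. The auxiliary statements in SI Sec. 4 apply this method to occupations equal to 0 or 1. They serve only as tools here, and are proved in full. Coprime periods and antiperiodic patterns were used to defeat triple correlations in Refs. [6, 8]. The idea of hiding the relative orientation of two coprime components comes from Ref. [5], which also gives three-dimensional examples based on finite point groups up to $\nu=5$. Statement (i) makes these two mechanisms work together, and the first bound in (ii) extends the former to many components. For distances on a circle, a bound of the same shape as the second one in (ii) is due to Lemke, Skiena and Smith [9].

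The second is combinatorial reconstruction. Boutin and Kemper [10] showed that pair distances determine a generic point cloud. Pebody, Radcliffe and Scott [11] showed that subsets of at most 18 points determine every finite planar set up to rigid motion. Our pair shows that an analogous statement for isometries of space would need at least 10 points. The halving argument in SI Sec. 5.2 is the standard bound for null designs [12], related to the counting bounds of Refs. [13, 14].

Two questions are not settled here. We have not decided between 10 and 11 for the class in (iv), although (iii) shows that no point group can produce a failure at order 10. Statement (iv) also says nothing about environments in which every shell is large and surrounds the centre. Our counterexamples are far larger than the environments used in simulations, and their role is to locate the limit of the hierarchy. For every environment with an ordinary first shell, twelve-body correlations lose no information, and this guarantee is false for ten-body correlations.

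---

# Supplementary material

## 1 Cluster counts

When several species are present, a point means a position together with a species, and $O(3)$ acts on the position. For a subgroup $H\subset O(3)$, write $\mathcal X\equiv_{H,\nu}\mathcal Y$ if every $H$-orbit of $\nu$-tuples contains equally many clusters of $\mathcal X$ and of $\mathcal Y$. This is $H$-degeneracy. For $H=O(3)$ it is equality of the order-$\nu$ correlations, and we write $\equiv_\nu$.

Since entries can be repeated, agreement at one order implies agreement at all lower orders. An equivalent condition is therefore
$$\sum_{T\in\mathcal X^j}F(T)=\sum_{T\in\mathcal Y^j}F(T)\qquad\text{for all }j\le\nu\text{ and all }H\text{-invariant functions }F. \tag{1}$$
Enlarging $H$ preserves the relation.

If a $j$-tuple $T$ has a finite stabiliser in $H$, put
$$W_{\mathcal X}(T)=\#\{h\in H: T\subset h\mathcal X\}=|\mathrm{Stab}_H(T)|\cdot|HT\cap\mathcal X^j| . \tag{2}$$
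The relation $\mathcal X\equiv_{H,\nu}\mathcal Y$ implies $W_{\mathcal X}(T)=W_{\mathcal Y}(T)$ for $j\le\nu$. For finite $H$ the converse also holds.

We use the usual names for the axial groups. The rotations about the $z$ axis form $C_\infty$. Adjoining the horizontal mirror gives $C_{\infty h}$, adjoining a vertical mirror gives $C_{\infty v}$, and adjoining a half-turn about a horizontal axis gives $D_\infty$. The full stabiliser of the axis is $D_{\infty h}$.

## 2 Ten-body correlations

### 2.1 Two classes of states

Let $(p_1,\dots,p_5)=(5,7,11,13,17)$, and write the occupation rule of ring $i$ as
$$k\equiv b_i(s_i;k,z)\pmod{p_i}.$$
Each $b_i$ depends on $k$ only modulo 6. By the Chinese remainder theorem, each circle of ring $i$ holds $n/p_i$ atoms. The total is
$$2+\tfrac n5+\tfrac n7+\tfrac n{11}+\tfrac{2n}{13}+\tfrac{2n}{17}=360\,044 .$$

Let $H=D_{nh}$ be the group of orthogonal maps that act on the sites by
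$$(k,z)\mapsto(ak+t,\sigma z),\qquad a,\sigma=\pm1,\quad t\in\mathbb Z_n .$$
Let $K$ be the subgroup with $t\equiv0\pmod{n/6}$, which has order 24. Let $R\cong\prod_i\mathbb Z_{p_i}$ be the subgroup with $a=\sigma=1$ and $t\equiv0\pmod 6$. Every element of $H$ is uniquely a product $ug$ with $u\in R$ and $g\in K$.

An element $g=(a,t,\sigma)\in K$ multiplies $k$ by $a$ modulo each $p_i$. Substituting into the five rules gives $g\mathcal X_s=\mathcal X_{gs}$, where
$$gs=\big(as_1+t,\ \ as_2+t,\ \ a(-1)^ts_3,\ \ a\sigma s_4,\ \ a\sigma(-1)^ts_5\big). \tag{3}$$
The sign
$$\kappa(s)=\epsilon(s_2-s_1)\,s_3s_4s_5$$
is multiplied by $a^4\sigma^2(-1)^{2t}=1$, so it is invariant.

The action is free. Indeed, if $gs=s$, the first two entries force $a=1$ and $3\mid t$, the third then forces $2\mid t$, and the fourth forces $\sigma=1$. There are 24 states of each sign, so the $K$-orbits are exactly the sets $\kappa=+1$ and $\kappa=-1$. The state of $\mathcal X^\pm$ has $\kappa=\pm1$.

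### 2.2 Clusters of nine neighbours

Let $T$ be a tuple of length at most 9. We may assume that its entries are ring sites or poles, since otherwise $W_{\mathcal X^\pm}(T)=0$. Poles belong to every $h\mathcal X_s$ and impose no condition.

Let $w_i(s_i)$ be the number of $u_i\in\mathbb Z_{p_i}$ such that
$$k-u_i\equiv b_i(s_i;k,z)\pmod{p_i}$$
for all entries $(k,z)$ of $T$ on ring $i$. A rotation in $R$ leaves $k$ unchanged modulo 6, and its five residues $u_i$ are independent. Therefore
$$W_{\mathcal X^\pm}(T)=\sum_{\kappa(s)=\pm1}\#\{u\in R:T\subset u\mathcal X_s\}=\sum_{\kappa(s)=\pm1}\ \prod_{i=1}^5w_i(s_i). \tag{4}$$

Some ring $i$ carries at most one entry of $T$. Its factor $w_i$ equals $p_i$ if there is no entry and 1 if there is one. In both cases it does not depend on $s_i$.

Now change $s_i$ alone. For $i\ge3$, reverse its sign. For $i\le2$, replace it by the residue that differs from both $s_1$ and $s_2$. This involution on states reverses $\kappa$ and preserves the product in Eq. (4). The two sums are equal, so $\mathcal X^+\equiv_{H,9}\mathcal X^-$, and hence $\mathcal X^+\equiv_9\mathcal X^-$.

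### 2.3 Absence of a congruence

An orthogonal map from $\mathcal X^+$ to $\mathcal X^-$ must preserve the pair of poles, which are the atoms nearest to the centre. It therefore lies in $D_{\infty h}$. It maps a ring site to a ring site, so it lies in $H$.

By Sec. 2.1 we would then have $u\mathcal X_s=\mathcal X_{s'}$ for some $u\in R$, with $\kappa(s)=1$ and $\kappa(s')=-1$. On ring $i$ this means
$$b_i(s_i;k,z)+u_i\equiv b_i(s_i';k,z)\pmod{p_i}$$
for all $k$ modulo 6 and all heights $z$ of the ring. Each $b_i$ sums to zero over these 6 or 12 arguments. Since $p_i\ge5$, summing gives $u_i=0$. The rules then give $s_i=s_i'$ for every $i$, a contradiction. This proves (i).

### 2.4 Whole structures

Add the central atom to each environment. Orthogonal maps fix it, so the two clouds have the same histograms of subsets of at most nine atoms, up to isometry.

Each circle of ring $i$ is invariant under rotation by $2\pi/p_j$ for $j\ne i$, and the upper and lower circles hold equally many atoms. Both clouds thus have their centroid at the origin. An isometry between them would be orthogonal, which Sec. 2.3 excludes.

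## 3 Large degenerate families

In this section all atoms lie on concentric circles of distinct radii in the plane $z=0$, at azimuths $2\pi k/n$, with $n$ to be chosen. The group $H=D_n$ of maps $k\mapsto\pm k+t$ is realised by proper rotations of space. The environments below span the plane, so a congruence between two of them acts on the plane as an element of $D_n$.

For an odd prime $d$, put $\epsilon_d(k)=\pm1$ if $k\equiv\pm1\pmod d$, and $\epsilon_d(k)=0$ otherwise. This function is odd and sums to zero over $\mathbb Z_d$.

### 3.1 Eight-body correlations

Label the $3m$ smallest primes above 3 as $d_j,p_j,q_j$, for $1\le j\le m$, and let $n$ be their product. For $s\in\{\pm1\}^m$, the environment $\mathcal Y_s$ has two circles for each $j$, occupied respectively when
$$k\equiv\epsilon_{d_j}(k)\pmod{p_j},\qquad\qquad k\equiv\epsilon_{d_j}(k-s_j)\pmod{q_j}.$$
The map $k\mapsto-k$ takes $\mathcal Y_s$ to $\mathcal Y_{-s}$.

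Fix a tuple $T$ of at most seven sites. For $y\in\mathbb Z_{d_j}$, let $\alpha_j(y)$ count the $u\in\mathbb Z_{p_j}$ for which $k-u\equiv\epsilon_{d_j}(k-y)\pmod{p_j}$ at all entries on the first circle of pair $j$. Define $\beta_j(y)$ in the same way, using $q_j$ and the second circle. The number of $t\in\mathbb Z_n$ with $T\subset\mathcal Y_s+t$ is $\prod_jw_j(s_j)$, where
$$w_j(s_j)=\sum_{y\in\mathbb Z_{d_j}}\alpha_j(y)\,\beta_j(y+s_j).$$

If either circle carries at most one entry, then $\alpha_j$ or $\beta_j$ is constant, and $w_j(1)=w_j(-1)$. Thus $w_j$ can depend on its argument only if pair $j$ carries at least four entries. This happens for at most one $j$. It follows that
$$W_{\mathcal Y_s}(T)=\prod_jw_j(s_j)+\prod_jw_j(-s_j)$$
is independent of $s$.

Next suppose that $\mathcal Y_s+t=\mathcal Y_{s'}$. The first circle of pair $j$ gives
$$\epsilon_{d_j}(k-t)+t\equiv\epsilon_{d_j}(k)\pmod{p_j}\qquad\text{for all }k\in\mathbb Z_{d_j}.$$
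Summing over $k$ shows that $p_j\mid t$, and then the same equation forces $d_j\mid t$. The second circle likewise gives $q_j\mid t$ and then $s_j=s_j'$. So $\mathcal Y_s$ and $\mathcal Y_{s'}$ are congruent only when $s'=\pm s$.

We obtain $2^{m-1}$ congruence classes with at most $2mn$ atoms each. The prime number theorem gives $\ln(2mn)=(3+o(1))\,m\ln m$, which proves the first bound in (ii).

### 3.2 Bispectrum

Let $p_1,\dots,p_m$ be the first $m$ odd primes, and let $n=2p_1\cdots p_m$. For each $I\subset\{1,\dots,m\}$ of odd size, choose a sign $s_I$ and put
$$\delta_I(k)=\prod_{i\in I}\epsilon_{p_i}(k),\qquad g_I=s_I\delta_I+(1-\delta_I^2).$$
The function $g_I$ takes the values $\pm1$ and has the odd period $n/2$. Its odd part is $s_I\delta_I$, and its even part does not involve $s_I$. Assign one circle to each $I$, with occupation numbers $\tfrac12\big(1+(-1)^kg_I(k)\big)$.

For a tuple of at most three sites, $W$ is a sum over $D_n$ of a product of at most three occupation numbers. Expand this product. Terms with one or three factors $g_I$ cancel under $t\mapsto t+n/2$. Terms with two factors are fixed multiples of
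$$\sum_{a=\pm1}\ \sum_{t\in\mathbb Z_n}g_I(ak+t)\,g_J(ak'+t).$$

Here the products of an odd part with an even part cancel under $(a,t)\mapsto(-a,-t)$. If $I\ne J$, the product of the odd parts vanishes on summing over $t$ modulo a prime indexed by only one of $I$ and $J$. If $I=J$, its coefficient is $s_I^2=1$. Hence $W$ does not depend on the signs.

The signs give $2^{2^{m-1}}$ different environments, of which at most $2n$ lie in any congruence class. Each has $N=2^{m-2}n$ atoms, so $\ln N=(1+o(1))\,m\ln m$. This proves the second bound in (ii).

## 4 Rotations about a fixed axis

The upper bounds use two auxiliary statements.

> **(A)** If $\mathcal X\equiv_{C_\infty,4}\mathcal Y$, then $\mathcal Y=h\mathcal X$ for some $h\in C_\infty$.
>
> **(B)** If $\mathcal X\equiv_{C_{\infty h},6}\mathcal Y$, then $\mathcal Y=h\mathcal X$ for some $h\in C_{\infty h}$.

We prove them together.

### 4.1 Passing to a finite group

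The azimuths of the off-axis atoms of $\mathcal X\cup\mathcal Y$ generate a subgroup $\Theta\cong\mathbb Z_{n_0}\times\mathbb Z^r$ of the circle. Let $E$ be the finite set of combinations $\theta_1+\theta_2-\theta_3$ of these azimuths. There is a homomorphism $\iota$ from $\Theta$ to a finite cyclic group $\mathbb Z_n$ that is injective on $E$. To obtain it, keep the factor $\mathbb Z_{n_0}$, map $v\in\mathbb Z^r$ to $\sum_iL^iv_i$ for a large integer $L$, and reduce modulo a large prime not dividing $n_0$.

Replace each azimuth $\theta$ by $2\pi\iota(\theta)/n$. When two tuples of atoms are related by $C_\infty$ or $C_{\infty h}$, the angle of rotation can be taken to be zero or a difference of two azimuths. The angular part of the relation is then a list of equations $\theta_1+\theta_2-\theta_3=\theta_4$. These hold after the replacement exactly when they held before. This applies to tuples of any length, including full lists of the atoms of $\mathcal X$ and $\mathcal Y$.

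We may therefore work with $A=\mathbb Z_n$ and $\nu=4$ in case (A), and with $A=\mathbb Z_n\times\mathbb Z_2$ and $\nu=6$ in case (B).

### 4.2 Phases

For each point $x$ and each $a\in A$, let $f_x(a)$ be 1 if $ax\in\mathcal X$ and 0 otherwise. Define $f_x'$ in the same way from $\mathcal Y$. Expand $f_x=\sum_\chi\hat f_x(\chi)\chi$ in characters, and write the dual group $\hat A$ additively.

By Eq. (2), the sums $\sum_a\prod_{i=1}^jf_{x_i}(a+a_i)$ with $j\le\nu$ are unchanged when $f$ is replaced by $f'$. In Fourier form,
$$\prod_{i=1}^j\hat f_{x_i}(\chi^{(i)})=\prod_{i=1}^j\hat f'_{x_i}(\chi^{(i)})\qquad\text{whenever }\sum_i\chi^{(i)}=0 .$$

Let $S$ be the set of $\chi$ for which some $\hat f_x(\chi)\ne0$. It contains 0. The case $j=2$ shows that $\mathcal Y$ gives the same set $S$. It also shows that $\hat f_x'(\chi)=\phi(\chi)\hat f_x(\chi)$ on $S$, where $|\phi(\chi)|=1$ and $\phi$ does not depend on $x$. Consequently
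$$\prod_{i=1}^j\phi(\chi^{(i)})=1\qquad\text{for }\chi^{(i)}\in S,\quad\sum_i\chi^{(i)}=0,\quad j\le\nu. \tag{5}$$

Write $\chi=\sum_p\chi_p$, with $\chi_p$ in the Sylow subgroup $\hat A_p$. Let $B_p$ be the group generated by the $\chi_p$ with $\chi\in S$. A $p$-*fibre* is a set $\{u\in\hat A_p: u+\chi-\chi_p\in S\}$ with $\chi\in S$.

The $f_x$ are rational, so $\hat f_x(\ell\chi)$ is a Galois conjugate of $\hat f_x(\chi)$ when $\ell$ is prime to $|A|$. Thus $\ell S=S$. By the Chinese remainder theorem, every $p$-fibre is closed under multiplication by integers prime to $p$.

Put $\Delta_p=(S-S)\cap\hat A_p$. This is the set of differences within $p$-fibres, and it lies in $B_p$. By Eq. (5) with $j=2$ and $j=4$,
$$\phi_p(\chi-\psi)=\phi(\chi)/\phi(\psi)$$
is a well-defined function on $\Delta_p$, with $\phi_p(0)=1$ and $\phi_p(-u)=1/\phi_p(u)$. It satisfies $\phi_p(u+v)=\phi_p(u)\phi_p(v)$ in either of two situations:

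- **(a)** some $p$-fibre contains a translate of $\{0,u,u+v\}$, in which case the ratios telescope;
- **(b)** $\nu=6$ and $u,v,u+v\in\Delta_p$, in which case Eq. (5) applies.

We can pass from $-\chi$ to $\chi$ within $S$ by reversing one component at a time. This gives
$$\phi(\chi)^2=\prod_p\phi_p(2\chi_p). \tag{6}$$

Moving $\mathcal Y$ by an element of $A$ multiplies $\phi$ by an arbitrary character of $\hat A$. So if $\phi_p$ extends to a character of $B_p$, we can make $\phi_p=1$ without affecting the other primes.

### 4.3 A parity argument

*Let $f,f'$ be functions on $A$ with values in $\{0,1\}$, and suppose that $\hat f'(\chi)=\pm\hat f(\chi)$ with a sign that depends only on $\chi-\chi_2$. Then $f=f'$.*

To prove this, let $O$ be the subgroup of elements of odd order in $A$. Restrict $f+f'$ and $f-f'$ to a coset of $O$, obtaining functions $U$ and $V$ on $O$. Their Fourier supports are disjoint, so their convolution $U*V$ is zero. Since $U\equiv V\pmod 2$, the convolution $V*V$ takes even values.

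In the sum defining $(V*V)(2y)$, all terms occur in equal pairs except $V(y)^2$, because $O$ has odd order. Hence $V(y)$ is even. As $|V(y)|\le1$, we get $V=0$, as required.

This has two consequences.

First, *if $\phi_p=1$ for every $p$, then $\mathcal X=\mathcal Y$.* Equation (6) gives $\phi=\pm1$, and $\phi_2=1$ says that $\phi(\chi)$ depends only on $\chi-\chi_2$. Thus $f_x=f_x'$ for all $x$.

Second, *$\Delta_2$ generates $B_2$.* Otherwise some non-trivial character $B_2\to\{\pm1\}$ is trivial on $\Delta_2$. There is then $t\in A$ such that, on $S$, the value $\chi(t)$ is $\pm1$, depends only on $\chi-\chi_2$, and is not always 1. The parity argument gives $f_x(\cdot+t)=f_x$ for all $x$. This forces $\chi(t)=1$ on $S$, a contradiction.

It remains to show that each $\phi_p$ extends to a character of $B_p$. We may assume $B_p\neq0$.

### 4.4 Odd primes

For odd $p$ the group $B_p$ is cyclic, so a single $\chi_p$ generates it. The fibre of this $\chi$ contains all generators of $B_p$. Every element of $B_p$ is a difference of two generators, so $\Delta_p=B_p$.

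If $p\ge5$, any three elements can be translated simultaneously to generators, and (a) shows that $\phi_p$ is a character. If $p=3$ and $\nu=6$, the same conclusion follows from (b). The case $p=3$, $\nu=4$ is treated in Sec. 4.6.

### 4.5 The prime two

In case (A), the group $B_2$ is cyclic. Call its generators odd and its other elements even. Since $\Delta_2$ generates $B_2$, some fibre contains both an odd element and an even element $e$. That fibre contains all odd elements.

Consider $0$, $u$ and $u+v$. If they have the same parity, translate them to odd elements. Otherwise one differs in parity from the other two, and translating it to $e$ makes the other two odd. So (a) always applies, and $\phi_2$ is a character.

In case (B), the group $B_2$ has a cyclic subgroup of index at most 2. Since $\Delta_2$ generates $B_2$, it contains an element $u$ of maximal order. Then $U=\langle u\rangle$ has index at most 2.

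The odd multiples of $u$ lie in $\Delta_2$. Some $\chi_2$ with $\chi\in S$ also has maximal order, and its fibre shows that $\langle2\chi_2\rangle\subset\Delta_2$. The groups $\langle2\chi_2\rangle$ and $\langle2u\rangle$ coincide, because they are subgroups of equal order in the cyclic group $2\hat A_2$. Therefore $U\subset\Delta_2$, and by (b) the restriction of $\phi_2$ to $U$ is a character.

If $U\neq B_2$, choose $v\in\Delta_2\setminus U$. Then $2v\in U$, and $\phi_2(v)^2=\phi_2(2v)$ by (b). The character of $U$ thus extends to $B_2$ with value $\phi_2(v)$ at $v$. By (b) again, the extension agrees with $\phi_2$ on $\Delta_2\cap(v+U)$. This completes the proof of (B).

### 4.6 The prime three

In case (A) we can now arrange that $\phi_p=1$ for all $p\ne3$. Identify $B_3$ with $\mathbb Z_{3^b}$, and let $\epsilon$ be the residue modulo 3 as before.

If $v\in3B_3$, then $\{0,u,u+v\}$ misses a residue class modulo 3, so (a) applies. In particular $\phi_3$ is a character on $3B_3$, and after moving $\mathcal Y$ it is trivial there. It is then constant on the cosets of $3B_3$, so $\phi_3(u)=\xi^{\epsilon(u)}$ for some $|\xi|=1$. Equation (6) becomes
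$$\phi(\chi)^2=\xi^{-\epsilon(\chi_3)}. \tag{7}$$

Let $\omega=e^{2\pi i/3}$, and choose $t\in A$ with $\chi(t)=\omega^{\epsilon(\chi_3)}$ on $S$. Every $f_x$ is invariant under translation by $3t$, and some $f=f_x$ is not invariant under translation by $t$. Define
$$P(a)=\sum_{j=0}^2\omega^{-j}f(a+jt),\qquad Q(a)=3-2\sum_{j=0}^2f(a+jt).$$
The Fourier supports of $P$ and $Q$ lie in the parts of $S$ where $\epsilon(\chi_3)$ is 1 and 0, respectively.

If exactly one of the three values $f(a+jt)$ is 1, then $P(a)^3=Q(a)=1$. If exactly two are, then $P(a)^3=Q(a)=-1$. Otherwise $P(a)=0$. Hence $\sum_aP(a)^3Q(a)>0$.

It follows that some four elements of $S$, with $\epsilon(\chi_3)$ equal to $1,1,1,0$, sum to zero. Squaring Eq. (5) for these elements and using Eq. (7) gives $\xi^3=1$. So $\phi_3$ is a character, and (A) is proved.

## 5 Point groups

By the classification of the closed subgroups of $O(3)$, a point group either lies in a conjugate of $D_{\infty h}$ or is a polyhedral group of order at most 120. In the first case we may take the axis to be $z$ and enlarge the group to $D_{\infty h}$, or to $D_\infty$ if it consists of proper rotations.

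### 5.1 Axial groups

Let $H$ be $C_{\infty v}$, $D_\infty$ or $D_{\infty h}$. The quotient $H/C_\infty$ is $\mathbb Z_2$ in the first two cases and $\mathbb Z_2^2$ in the third. For a character $\lambda$ of this quotient, a *feature of type $\lambda$ and order $j$* is a sum
$$\Phi(\mathcal X)=\sum_{T\in\mathcal X^j}F(T),\qquad F\text{ real},\quad F(hT)=\lambda(h)F(T).$$
Every $C_\infty$-invariant cluster sum is a sum of features of the various types. When features are multiplied, their types multiply and their orders add.

**Order 8.** Suppose $\mathcal X\equiv_{H,8}\mathcal Y$. By Eq. (1), features of trivial type and order at most 8 agree on $\mathcal X$ and $\mathcal Y$. These include all products of two features of the same type and of order at most 4. For each non-trivial $\lambda$ there is therefore a sign $e_\lambda$ such that
$$\Phi(\mathcal Y)=e_\lambda\Phi(\mathcal X)\qquad\text{for all }\Phi\text{ of type }\lambda\text{ and order at most }4 .$$
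If all these features vanish on $\mathcal X$, either sign can be chosen. Replacing $\mathcal Y$ by $h\mathcal Y$ multiplies $e_\lambda$ by $\lambda(h)$. If all signs can be made $+1$ in this way, then (A) gives $\mathcal Y\in H\mathcal X$.

For $C_{\infty v}$ and $D_\infty$ there is a single sign, and it can always be made $+1$. So order 8 forces congruence for these groups.

For $D_{\infty h}$ there are three signs, and any two of them can be reversed together. If their product is $+1$, then $\mathcal Y\in H\mathcal X$. Two environments with product $-1$ can be moved so that their signs coincide, and they are then congruent by (A). There are thus at most two classes.

**Order 10.** Suppose $\mathcal X\equiv_{D_{\infty h},10}\mathcal Y$, and let $\lambda_0$ be the character with kernel $C_{\infty h}$. If all features of type $\lambda_0$ and order at most 4 vanish on $\mathcal X$, choose $e_{\lambda_0}$ to make the product of signs $+1$, and we are done.

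Otherwise take such a feature $\Phi$ with $\Phi(\mathcal X)\ne0$, and move $\mathcal Y$ so that $\Phi(\mathcal Y)=\Phi(\mathcal X)$. Let $\Psi$ be any feature of type $\lambda_0$ and order at most 6. The product $\Phi\Psi$ has trivial type and order at most 10, so $\Psi(\mathcal Y)=\Psi(\mathcal X)$. Every $C_{\infty h}$-invariant cluster sum splits into a feature of trivial type and one of type $\lambda_0$. Hence $\mathcal X\equiv_{C_{\infty h},6}\mathcal Y$, and (B) gives congruence.

### 5.2 Polyhedral groups

We use the following halving bound.

*Let $\mathcal A\ne\emptyset$ and $\mathcal B$ be finite families of sets, with positive weights and no common member. Suppose that, for every set $T$ of at most $k$ points, the members containing $T$ have the same total weight in both families. Then $|\mathcal A|\ge2^k$.*

This is clear for $k=0$, so let $k\ge1$. If $\mathcal A$ had a single member, the conditions for $|T|\le1$ would force $\mathcal B$ to consist of the same member. Hence some point $x$ lies in some but not all members of $\mathcal A$. Split both families according to whether their members contain $x$. The parts that contain $x$ satisfy the hypothesis for $k-1$, and by subtraction so do the other parts. Induction gives the bound.

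Now let $H$ be polyhedral, and suppose that $\mathcal X\equiv_{H,7}\mathcal Y$ for non-congruent environments. Take $\mathcal A=\{h\mathcal X\}$ and $\mathcal B=\{h\mathcal Y\}$, weighting each copy by the number of $h\in H$ that produce it. Equation (2) and the halving bound give $|H|\ge128$, which is impossible. This completes the proof of (iii).

### 5.3 Planar environments

Suppose that $\mathcal X$ lies in a plane through the centre and that $\mathcal X\equiv_8\mathcal Y$. Every 3-cluster of $\mathcal Y$ is then linearly dependent, so $\mathcal Y$ also lies in such a plane. Move both into $z=0$. Tuples in this plane with equal Gram matrices are related by $C_{\infty v}$. Thus $\mathcal X\equiv_{C_{\infty v},8}\mathcal Y$, and Sec. 5.1 gives congruence.

## 6 Arbitrary matchings

Let $\mathcal X\equiv_\nu\mathcal Y$ with $\nu\in\{9,11\}$. Let $Z$ be a shell of $\mathcal X$ as in (iv), with $m$ atoms. The corresponding shell $Z'$ of $\mathcal Y$ also has $m$ atoms.

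### 6.1 Small shells

Suppose that $Z$ is not contained in a line through the centre. Choose distinct $x,y\in Z$ subtending the smallest angle $\theta$, so that $0<\theta<\pi$.

Consider two atoms of $Z$ that both make an angle $\theta$ with a third, and let $\gamma$ be their azimuthal separation about it. Their mutual angle is at least $\theta$, so
$$\cos^2\theta+\sin^2\theta\cos\gamma\le\cos\theta,\qquad\text{which gives}\qquad\cos\gamma\le\frac{\cos\theta}{1+\cos\theta}<\frac12 .$$
Each atom therefore has at most five partners at angle $\theta$, and at most $5m$ ordered pairs of $\mathcal X$ are congruent to $(x,y)$. The stabiliser of $(x,y)$ in $O(3)$ has order 2. So at most $10m$ maps $g\in O(3)$ satisfy $x,y\in g\mathcal X$.

Let $\mathcal A$ and $\mathcal B$ be the families of copies $g\mathcal X$ and $g\mathcal Y$ that contain $x$ and $y$, weighted by the number of maps producing them. Apply Eq. (2) to tuples that begin with $(x,y)$. If $\mathcal X$ and $\mathcal Y$ are not congruent, the halving bound holds with $k=\nu-2$, and
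$$2^{\nu-2}\le10m .$$
This is impossible for $\nu=11$ and $m\le51$, and also for $\nu=9$ and $m\le12$.

To justify the separation criterion in the main text, suppose that the atoms of a shell of radius $r$ are at least $0.55\,r$ apart. The open caps around them of angular radius $\arcsin0.275$ are disjoint. Comparing areas gives $m\le2/\big(1-\sqrt{1-0.275^2}\big)<52$.

### 6.2 Collinear shells

If $Z$ lies on a line through the centre, it is a single atom or an antipodal pair, and the order-2 correlation shows that $Z'$ has the same form. Rotate both environments so that these shells coincide and contain a point of the positive $z$ axis. Put $H=C_{\infty v}$ if $m=1$ and $H=D_{\infty h}$ if $m=2$.

Let $F$ be an $H$-invariant function of $j$-tuples, with $j\le\nu-1$. For a point $x$ with the radius and species of $Z$, choose $g_x\in O(3)$ taking $x$ to the positive $z$ axis, and set
$$\tilde F(x,T)=F(g_xT).$$
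For other $x$ set $\tilde F=0$. Two choices of $g_x$ differ by an element of $C_{\infty v}$, so $\tilde F$ is well defined and $O(3)$-invariant.

For $x\in Z$ we have $g_x\in H$. In each environment, the cluster sum of $\tilde F$ is therefore $m$ times that of $F$. By Eq. (1), $\mathcal X\equiv_{H,\nu-1}\mathcal Y$. Section 5.1 now gives congruence for $\nu=11$, and at most two classes for $\nu=9$.

### 6.3 One-sided shells

Finally, let $\nu=11$ and suppose that $Z$ lies strictly on one side of a plane through the centre. Its convex hull has a unique point $c$ nearest to the centre, at distance $\delta>0$. This point lies in the face cut out by the supporting plane perpendicular to $c$. By Carathéodory's theorem it lies in the convex hull of some 3-cluster of $Z$.

Again by Carathéodory's theorem, the distance from the centre to the hull of a shell is the minimum of that distance over its 4-clusters. So the hull of $Z'$ is also at distance $\delta$. Rotate both environments so that their nearest points lie on the positive $z$ axis.

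Call a triple of points with the radius and species of $Z$ a *marker* if its convex hull is at distance exactly $\delta$ from the centre. The two environments contain the same positive number of markers. By uniqueness, the hull of each of these markers has $c$ as its nearest point.

Repeat the construction of Sec. 6.2 with a marker in place of $x$, choosing the orthogonal map so that it takes the nearest point of the marker's hull to the positive $z$ axis. This uses three entries of a cluster, and yields $\mathcal X\equiv_{C_{\infty v},8}\mathcal Y$. By Sec. 5.1 the environments are congruent, which completes the proof of (iv).
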